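\documentclass[11pt]{iopart}

\usepackage{iopams}
\eqnobysec

\begin{document}

\title[Least-squares estimators and hard rods]{A hard-rod derivation of the distribution of the least-squares estimators of a Brownian diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin found the distribution of the estimators $u_\alpha\propto\int_0^T(t_0+t)^{-\alpha}\,{\bf B}_t^2\,dt$ of the diffusion coefficient of a $d$-dimensional Brownian motion. They showed that, as $t_0/T\to0$, it collapses to a point if $\alpha=2$ and tends to a non-degenerate law, expressed through a Bessel function, for every other real $\alpha$. We give an elementary proof of this theorem. One Gaussian integral expresses the moment-generating function through the probabilities $p_n$ that $n$ independent random intervals are disjoint. For $\alpha<2$, removing the rightmost interval gives $p_{n+1}=p_n/(1+n(2-\alpha))$ in the limit. A reflection reduces $\alpha>2$ to the conjugate exponent $\alpha/(\alpha-1)<2$. For $\alpha=2$ the intervals cease to overlap. The limit laws and their variances are thus obtained without stochastic calculus, differential equations or asymptotics of special functions.
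\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In a particle tracking experiment the diffusion coefficient often has to be inferred from one recorded path. The fitted value is then a random variable, and one needs to know whether its fluctuations disappear when the record becomes longer or better resolved. An estimator for which they do is called ergodic.

Let ${\bf B}_t$ be a $d$-dimensional Brownian motion started at the origin, with $\mathbb{E}\{{\bf B}_t^2\}=2dDt$. Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin \cite{main} (see also Refs.~\cite{short,review}) studied the weighted least-squares estimators
\begin{equation}
\label{u}
u_\alpha=\frac{\int_0^T\omega(t)\,{\bf B}_t^2\,dt}{2dD\int_0^T t\,\omega(t)\,dt}\,,\qquad \omega(t)=(t_0+t)^{-\alpha}\,,
\end{equation}
which have mean $1$. Here $\alpha$ is real, $t_0>0$ is a time lag, and $\epsilon=t_0/T$ measures the resolution. The law of $u_\alpha$ is determined by its moment-generating function $\Phi(\sigma)=\mathbb{E}\{\exp(-\sigma u_\alpha)\}$, $\sigma\geq0$. With
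\begin{equation}
\label{theta}
\theta=\cases{2-\alpha & for $\alpha\leq2$,\\ (\alpha-2)/(\alpha-1) & for $\alpha>2$,}
\end{equation}
the main result of Ref.~\cite{main} can be stated as follows.

\medskip
\noindent{\bf Theorem.} {\it Let $d\geq1$ be an integer.
\begin{itemize}
\item[(A)] For every real $\alpha$ and every $\epsilon>0$, the function $\Phi$ is given exactly by Eq.~(\ref{key}) below. Its closed form is Eq.~(\ref{closed}) for $\alpha\neq2$ and Eq.~(\ref{closed2}) for $\alpha=2$, and the density $P(u_\alpha)$ is given by Eq.~(\ref{density}).
\item[(B)] For $\alpha\neq2$ and $\epsilon\to0$, $u_\alpha$ converges in distribution, and
\begin{equation}
\label{limit}
\Phi(\sigma)\to\left[\Gamma\Big(\frac1\theta\Big)\Big(\frac{\sigma}{\chi}\Big)^{(1-1/\theta)/2}I_{1/\theta-1}\Big(2\sqrt{\sigma/\chi}\Big)\right]^{-d/2},
\end{equation}
where $\chi=d\theta/2$. The variance of the limit law equals
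\begin{equation}
\label{varlimit}
\lim_{\epsilon\to0}{\rm Var}(u_\alpha)=\frac2d\,\frac{\theta}{1+\theta}>0\,,
\end{equation}
so the estimator is not ergodic.
\item[(C)] For $\alpha=2$ and $\epsilon\to0$, the distribution converges to the Dirac mass at $1$, and ${\rm Var}(u_2)\sim4/(d\ln(1/\epsilon))$.
\end{itemize}}

\noindent Here $I_\mu$, and later $K_\mu$, are the modified Bessel functions. Equation (\ref{limit}) combines Eqs.~(4.18) and (4.19) of Ref.~\cite{main}. For $\alpha=2$ the calculation in that paper uses a variant of the weight, with an amplitude $\xi>0$ and $t_0<T$,
\begin{equation}
\label{variant}
\omega(t)=\cases{2\xi/t_0^2 & for $t<t_0$,\\ 1/t^2 & for $t\geq t_0$.}
\end{equation}
We treat this variant as well as the original weight.

Our aim is a simpler proof. In Ref.~\cite{main} one first finds $\Phi$ in closed form and then extracts its singular limits. We instead expand $\Phi^{-2/d}$ in a series whose coefficients are probabilities. The limit can then be taken term by term, and each of the three regimes takes a few lines.

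In Section \ref{rods} we associate random intervals with the weight function. In Section \ref{mgf} we discuss earlier methods, compute $\Phi$ and find all the limit laws. Section \ref{variance} gives the variances and completes the proof of (B) and (C). Section \ref{dist}, on which the earlier sections do not depend, rewrites the exact law in the further forms listed in (A). Section \ref{conc} contains concluding remarks.

\section{Physical interpretation of the weight function and basic notations}
\label{rods}

Unless a particular weight is specified, $\omega\geq0$ is any bounded, piecewise continuous function on $[0,T]$ with $Z_1=\int_0^Tt\,\omega(t)\,dt>0$, and $u$ is the corresponding ratio in Eq.~(\ref{u}).

A \textit{rod} is a random interval $(s,t)$ whose endpoints have the joint density
\begin{equation}
\label{rod}
\omega(t)/Z_1\,,\qquad 0<s<t<T\,.
\end{equation}
Let $p_n$ be the probability that $n$ independent rods are pairwise disjoint, with $p_0=p_1=1$. Disjoint rods can be ordered in $n!$ ways. Once their right ends $t_1<\dots<t_n$ are fixed, their left ends range freely over $(0,t_1)$, $(t_1,t_2)$, \dots, $(t_{n-1},t_n)$. Hence $p_n=n!\,Z_n/Z_1^n$, where $Z_0=1$ and
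\begin{equation}
\label{Zn}
\fl\qquad Z_n=\int_{0<t_1<\dots<t_n<T}t_1(t_2-t_1)\cdots(t_n-t_{n-1})\,\prod_{k=1}^n\omega(t_k)\,dt_k\,.
\end{equation}
We collect these probabilities in the entire function
\begin{equation}
\label{Xi}
\Xi(z)=\sum_{n=0}^\infty p_n\frac{z^n}{n!}=\sum_{n=0}^\infty Z_n\lambda^n\,,\qquad\lambda=\frac{z}{Z_1}\,.
\end{equation}
It is the grand partition function of an inhomogeneous version of Tonks' gas of hard rods \cite{tonks}. The $p_n$ are unchanged if we rescale time or multiply $\omega$ by a constant. At given $\epsilon$ we may therefore set either $T=1$ or $t_0=1$.

Two rods with right ends $t_1<t_2$ overlap exactly when both left ends lie in $(0,t_1)$. The overlap probability is therefore
\begin{equation}
\label{q}
\fl\qquad q=1-p_2=\frac{2}{Z_1^2}\int_0^Tt^2\,\omega(t)\,\Omega(t)\,dt\,,\qquad\Omega(t)=\int_t^T\omega(\tau)\,d\tau\,.
\end{equation}

\section{The moment-generating function of the estimators}
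\label{mgf}

Since the work of Cameron and Martin \cite{cm}, the usual way to find such a Laplace transform has been to reduce it to a Sturm--Liouville equation. In Ref.~\cite{main} this is done through a Feynman--Kac equation and a Riccati equation. It can also be done with It\^o's formula and an exponential martingale (Ref.~\cite{ry}, Chapter XI). Another route is to diagonalise the covariance. In this way Deheuvels and Martynov \cite{dm} treated pure power weights, which correspond to $\alpha<2$ and $\epsilon=0$. The variance alone follows directly from the covariance of ${\bf B}_t^2$, as shown in Ref.~\cite{fbm} for fractional Brownian motion. That argument settles ergodicity in mean square, but does not give the distribution.

We use the classical expansion of a determinant in principal minors: the second series in Eq.~(\ref{Xi}) is Fredholm's series \cite{fredholm} for the kernel $\min(s,t)\,\omega(t)$. A link between disjoint segments and Bessel-type series is known in combinatorics from the work of Bousquet-M\'elou and Viennot \cite{bmv}. Our reflection for $\alpha>2$ is a counterpart, for rods, of the identities in law that Donati-Martin and Yor \cite{dy} derive from Fubini's theorem for double Wiener integrals. What we add is the reading of the normalised Fredholm coefficients as probabilities, and its use in taking the limit $\epsilon\to0$. None of these earlier results is assumed below.

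For a centred Gaussian vector $X\in\mathbb{R}^N$ with covariance matrix $C$, and for $\lambda\geq0$,
\begin{equation}
\label{gauss}
\fl\qquad\left(\mathbb{E}\left\{e^{-\lambda|X|^2/2}\right\}\right)^{-2}=\det(1+\lambda C)=\sum_{S\subseteq\{1,\dots,N\}}\lambda^{|S|}\det C_S\,,
\end{equation}
where $C_S$ is the covariance matrix of $(X_j)_{j\in S}$. The first equality is the Gaussian integral, and the second is multilinearity of the determinant.

Let $W_t$ be a standard one-dimensional Brownian motion, put $\Delta=T/N$, and take $X_j=\sqrt{\Delta\,\omega(j\Delta)}\,W_{j\Delta}$. For $t_1<\dots<t_n$, the covariance matrix of $(W_{t_1},\dots,W_{t_n})$ has determinant
\begin{equation}
t_1(t_2-t_1)\cdots(t_n-t_{n-1})\,,
\end{equation}
because passing to the independent increments is a linear map of determinant $1$. So the coefficient of $\lambda^n$ in Eq.~(\ref{gauss}) is a Riemann sum for $Z_n$. It has at most $N^n/n!$ terms, each at most $(T\Delta\sup\omega)^n$, and is thus bounded by $(T^2\sup\omega)^n/n!$ for all $N$. On the left-hand side, $|X|^2\to\int_0^T\omega(t)W_t^2\,dt$ for every continuous path. Letting $N\to\infty$, with dominated convergence on both sides, we get
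\begin{equation}
\mathbb{E}\left\{\exp\left(-\frac\lambda2\int_0^T\omega(t)\,W_t^2\,dt\right)\right\}=\Big(\sum_{n=0}^\infty Z_n\lambda^n\Big)^{-1/2}.
\end{equation}
The estimator $u$ is the sum of $d$ independent copies of $(d\,Z_1)^{-1}\int_0^T\omega(t)W_t^2\,dt$. Taking $\lambda=2\sigma/(d\,Z_1)$, we obtain the exact formula
\begin{equation}
\label{key}
\Phi(\sigma)=\Xi\Big(\frac{2\sigma}{d}\Big)^{-d/2}=\left[\sum_{n=0}^\infty\frac{p_n}{n!}\Big(\frac{2\sigma}{d}\Big)^n\right]^{-d/2}.
\end{equation}

Suppose now that each $p_n$ has a limit $p_n^*$ as $\epsilon\to0$. Since $0\leq p_n\leq1$, the limit of $\Phi$ is Eq.~(\ref{key}) with $p_n^*$ in place of $p_n$, and it is continuous at $\sigma=0$. Pointwise convergence of Laplace transforms to a function continuous at $0$ implies convergence in distribution to the law with that transform (Ref.~\cite{feller}, Section XIII.1). It only remains to find the $p_n^*$.

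\subsection{The limit for $\alpha<2$: removing the rightmost rod}
\label{below}

Set $T=1$. For $\epsilon\leq1$ the weight $(\epsilon+t)^{-\alpha}$ is at most $t^{-\alpha}+2^{-\alpha}$, which is integrable over $0<s<t<1$. By dominated convergence, $p_n^*$ exists and is the probability of disjointness for rods with density $\theta\,t^{\theta-2}$ on this triangle, where $\theta=2-\alpha$.

Contracting time by a factor $x<1$ multiplies this measure by $x^\theta$. So $n$ rods are disjoint \textit{and} contained in $(0,x)$ with probability $x^{n\theta}p_n^*$. Now $n+1$ rods are disjoint exactly when the rightmost one, $(s,t)$, leaves the other $n$ disjoint and contained in $(0,s)$. Therefore
\begin{equation}
\label{rec}
p_{n+1}^*=(n+1)\int_0^1dt\;\theta\,t^{\theta-2}\int_0^tds\;s^{n\theta}p_n^*=\frac{p_n^*}{1+n\theta}\,.
\end{equation}
It follows that
\begin{equation}
\label{pn}
p_n^*=\prod_{k=0}^{n-1}\frac{1}{1+k\theta}=\frac{\Gamma(1/\theta)}{\theta^n\,\Gamma(n+1/\theta)}\,.
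\end{equation}
By definition, $I_\mu(2\sqrt x)=\sum_nx^{n+\mu/2}/(n!\,\Gamma(n+\mu+1))$. Inserting Eq.~(\ref{pn}) in Eq.~(\ref{key}) thus gives Eq.~(\ref{limit}).

\subsection{The limit for $\alpha>2$: reflecting the rods}

Set $t_0=1$, so that $T\to\infty$. By monotone convergence, $p_n^*$ exists and is the probability of disjointness for rods whose law is proportional to the finite measure $(1+t)^{-\alpha}\,ds\,dt$ on $0<s<t<\infty$.

The map $x\mapsto(1+x)^{1-\alpha}$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$, so it preserves disjointness. It sends the rod $(s,t)$ to the rod $(s',t')$ with $s'=(1+t)^{1-\alpha}$ and $t'=(1+s)^{1-\alpha}$, and
\begin{equation}
\label{dual}
(1+t)^{-\alpha}\,ds\,dt=\frac{(t')^{-\alpha'}\,ds'\,dt'}{(\alpha-1)^2}\,,\qquad\alpha'=\frac{\alpha}{\alpha-1}<2\,.
\end{equation}
The reflected rods are those of Section \ref{below} with exponent $\alpha'$. Hence Eqs.~(\ref{pn}) and (\ref{limit}) hold with $\theta=2-\alpha'=(\alpha-2)/(\alpha-1)$.

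\subsection{The limit for $\alpha=2$: the ideal gas}

Set $t_0=1$ again. Now $t\,\Omega(t)\leq1$, so Eq.~(\ref{q}) gives $q\leq2/Z_1$, while
\begin{equation}
\label{Z1}
Z_1=\ln(1+T)-\frac{T}{1+T}\sim\ln(1/\epsilon)\to\infty\,.
\end{equation}
A union bound over pairs of rods gives $1-p_n\leq n(n-1)q/2\to0$. Thus all the $p_n^*$ equal $1$, so $\Xi(z)\to e^z$ and $\Phi(\sigma)\to e^{-\sigma}$. This is the transform of the Dirac mass at $1$.

\section{The variance of the distribution $P(u_\alpha)$}
\label{variance}

Expanding Eq.~(\ref{key}) at $\sigma=0$ gives $\ln\Phi(\sigma)=-\sigma+(1-p_2)\,\sigma^2/d+\mathcal{O}(\sigma^3)$, so that
\begin{equation}
\label{var}
{\rm Var}(u)=\frac2d\,q\,.
\end{equation}
Up to the factor $2/d$, the variance is the probability that two rods overlap.

\subsection{The variance for $\alpha\neq2$}

The same expansion applies to the limit law, with $p_2^*=1/(1+\theta)$ in place of $p_2$. This proves Eq.~(\ref{varlimit}) and completes the proof of (B). Explicitly, $\theta/(1+\theta)$ equals $(2-\alpha)/(3-\alpha)$ for $\alpha<2$ and $(\alpha-2)/(2\alpha-3)$ for $\alpha>2$.

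\subsection{The variance for $\alpha=2$}

With $t_0=1$ we have $t\,\Omega(t)=1-1/(1+t)-t/(1+T)$. When integrated against $t\,\omega(t)$, the first term gives $Z_1$, and the two subtracted terms give at most $1/2$ and $1$. Equations (\ref{q}) and (\ref{var}) then yield
\begin{equation}
\frac{4}{d\,Z_1}\left(1-\frac{3}{2Z_1}\right)\leq{\rm Var}(u_2)\leq\frac{4}{d\,Z_1}\,.
\end{equation}
Together with Eq.~(\ref{Z1}), this completes the proof of (C).

For the variant in Eq.~(\ref{variant}), $Z_1=\xi+\ln(1/\epsilon)$. Also $\Omega(t)=2\xi(1-t)+1-\epsilon$ for $t<1$, and $\Omega(t)=1/t-\epsilon$ for $t\geq1$. The same two equations give
\begin{equation}
{\rm Var}(u_2)=\frac{4}{3d}\,\frac{3\ln(1/\epsilon)+(2\xi-3)(1-\epsilon)+\xi^2}{(\xi+\ln(1/\epsilon))^2}\,,
\end{equation}
which is Eq.~(5.2) of Ref.~\cite{main}. So (C) holds for this weight whenever $\xi$ stays bounded. This includes the optimal amplitude found there, which tends to $2$.

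\section{The distribution $P(u_\alpha)$ in $d$ dimensions}
\label{dist}

Equation (\ref{key}) already determines the law at every resolution. To complete (A), we sum the series and invert the transform. Both steps are standard.

\subsection{Closed forms for arbitrary $\epsilon$}

Let $Z_n(t)$ be the integral in Eq.~(\ref{Zn}) restricted to $t_1>t$, with the first factor $t_1$ replaced by $t_1-t$, and let $Z_0(t)=1$. Since $0\leq Z_n(t)\leq Z_n$, the series $h(t)=\sum_nZ_n(t)\lambda^n$ converges uniformly, and $h(0)=\Xi(z)$. Integrating over $t_1$ last, we find
\begin{equation}
h(t)=1+\lambda\int_t^T(t_1-t)\,\omega(t_1)\,h(t_1)\,dt_1\,.
\end{equation}
So $h$ is the unique continuously differentiable solution of $\ddot h=\lambda\omega h$ with $h(T)=1$ and $\dot h(T)=0$. This is the equation solved in Ref.~\cite{main}. We take $\lambda>0$, $t_0=1$ and $T=1/\epsilon$.

For $\alpha\neq2$, put $\nu=1/(2-\alpha)$ and $y=y_t=2|\nu|\sqrt\lambda\,(1+t)^{1/(2\nu)}$. We use the identities $(y^{\pm\mu}I_\mu)'=y^{\pm\mu}I_{\mu\mp1}$, $(y^{\pm\mu}K_\mu)'=-y^{\pm\mu}K_{\mu\mp1}$ and $I_\nu K_{\nu-1}+I_{\nu-1}K_\nu=1/y$ (Ref.~\cite{as}, Section 9.6). They show that $y^\nu I_\nu(y)$ and $y^\nu K_\nu(y)$ solve the equation, and that the terminal conditions hold for
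\begin{equation}
\label{closed}
\fl\quad h(t)=y_T^{1-\nu}\,y_t^\nu\left[K_{\nu-1}(y_T)\,I_\nu(y_t)+I_{\nu-1}(y_T)\,K_\nu(y_t)\right],\qquad\Phi(\sigma)=h(0)^{-d/2}\,.
\end{equation}

For $\alpha=2$, put $\delta=\sqrt{1+4\lambda}$ and
\begin{equation}
H(r)=\frac{\delta+1}{2\delta}\,r^{(1-\delta)/2}+\frac{\delta-1}{2\delta}\,r^{(1+\delta)/2}\,.
\end{equation}
Then $r^2H''=\lambda H$, $H(1)=1$ and $H'(1)=0$. Hence $h(t)=H((1+t)/(1+T))$ and
\begin{equation}
\label{closed2}
\Phi(\sigma)=H\Big(\frac{\epsilon}{1+\epsilon}\Big)^{-d/2}.
\end{equation}
For the variant in Eq.~(\ref{variant}), $h(t)=H(\epsilon t)$ on $[1,T]$, while $\ddot h=\kappa^2h$ on $[0,1)$ with $\kappa=\sqrt{2\xi\lambda}$. Therefore\footnote{This agrees with Eq.~(13) of Ref.~\cite{short}. In Eq.~(4.30) of the arXiv version of Ref.~\cite{main}, the factor $1+\epsilon^\delta$ multiplying the hyperbolic sine should read $1-\epsilon^\delta$.}
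\begin{equation}
\Phi(\sigma)=\left[H(\epsilon)\cosh\kappa-\epsilon H'(\epsilon)\,\frac{\sinh\kappa}{\kappa}\right]^{-d/2}.
\end{equation}

\subsection{Inversion of the Laplace transform}

Here $\Xi$ denotes either the function in Eq.~(\ref{Xi}) at some $\epsilon>0$ or, for $\alpha\neq2$, its limit. To justify Fourier inversion we factorise it, as is done for many Gaussian functionals in Ref.~\cite{gao}.

The polynomials in Eq.~(\ref{gauss}) have only negative zeros, and the coefficient bounds of Section \ref{mgf} make both limits, $N\to\infty$ and $\epsilon\to0$, locally uniform in the complex plane. By Hurwitz's theorem, $\Xi$ has only negative zeros too.

The Taylor coefficients of $\Xi$ are positive and at most $c^n/(n!)^2$ for some $c$. For $\epsilon>0$ this holds because the product of the gaps in Eq.~(\ref{Zn}) is at most $(T/n)^n\leq T^n/n!$, and the domain has volume $T^n/n!$. For the limit it follows from Eq.~(\ref{pn}). So $\Xi$ is not a polynomial and has order at most $1/2$. By Hadamard's theorem for entire functions of order less than $1$ \cite{titch}, $\Xi(z)=\prod_m(1+z/z_m)$ with infinitely many $z_m>0$.

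Equation (\ref{key}) extends to ${\rm Re}\,\sigma\geq0$ by analyticity and continuity. The product shows that $|\Phi(ik)|$ decays faster than any power of $k$. Hence the law has the smooth density
\begin{equation}
\label{density}
P(u_\alpha)=\frac1\pi\int_0^\infty\frac{\cos\left(ku_\alpha-\frac d2\,\phi(k)\right)}{|\Xi(2ik/d)|^{d/2}}\,dk\,,
\end{equation}
where $\phi(k)$ is the continuous argument of $\Xi(2ik/d)$ with $\phi(0)=0$. This completes the proof of (A), and also gives the density of the limit law in (B).

\section{Conclusions}
\label{conc}

The distribution of a weighted least-squares estimator is encoded in the probabilities that independent rods avoid each other, and this explains the special role of $\alpha=2$. For $\alpha<2$ the rods live on the scale $T$, and for $\alpha>2$ on the scale $t_0$, so two of them keep a positive chance of meeting. These two regimes are mirror images: exponents $\alpha>2$ and $\alpha'$ with $1/\alpha+1/\alpha'=1$ have the same limit law. For $\alpha=2$ the rods spread over all the intermediate scales, whose number grows like $\ln(1/\epsilon)$, and they rarely meet.

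The same criterion applies beyond power laws. If $q\to0$ along any family of weights, then $u\to1$ in mean square by Eq.~(\ref{var}). Conversely, if $u\to1$ in distribution, then $\Xi(1)\to e$ by Eq.~(\ref{key}), and $e-\Xi(1)=\sum_n(1-p_n)/n!\geq q/2$ forces $q\to0$. A family of such estimators is therefore ergodic exactly when the probability that two rods overlap tends to zero.

\section*{References}

\begin{thebibliography}{99}

\bibitem{main} Boyer D, Dean D S, Mej\'{\i}a-Monasterio C and Oshanin G 2013 Distribution of the least-squares estimators of a single Brownian trajectory diffusion coefficient, arXiv:1301.4374

\bibitem{short} Boyer D, Dean D S, Mej\'{\i}a-Monasterio C and Oshanin G 2012 Optimal fits of diffusion constants from single time data points of Brownian trajectories, arXiv:1211.1151

\bibitem{review} Boyer D, Dean D S, Mej\'{\i}a-Monasterio C and Oshanin G 2013 Optimal least-squares estimators of the diffusion constant from a single Brownian trajectory, arXiv:1303.4273

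\bibitem{tonks} Tonks L 1936 The complete equation of state of one, two and three-dimensional gases of hard elastic spheres {\it Phys. Rev.} {\bf 50} 955

\bibitem{cm} Cameron R H and Martin W T 1945 Evaluation of various Wiener integrals by use of certain Sturm--Liouville differential equations {\it Bull. Amer. Math. Soc.} {\bf 51} 73

\bibitem{ry} Revuz D and Yor M 1999 {\it Continuous Martingales and Brownian Motion} 3rd edn (Berlin: Springer)

\bibitem{dm} Deheuvels P and Martynov G 2003 Karhunen--Lo\`eve expansions for weighted Wiener processes and Brownian bridges via Bessel functions {\it High Dimensional Probability III} (Basel: Birkh\"auser) p 57

\bibitem{fbm} Boyer D, Dean D S, Mej\'{\i}a-Monasterio C and Oshanin G 2013 On ergodic least-squares estimators of the generalized diffusion coefficient for fractional Brownian motion, arXiv:1301.7638

\bibitem{fredholm} Fredholm I 1903 Sur une classe d'\'equations fonctionnelles {\it Acta Math.} {\bf 27} 365

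\bibitem{bmv} Bousquet-M\'elou M and Viennot X G 1992 Empilements de segments et $q$-\'enum\'eration de polyominos convexes dirig\'es {\it J. Combin. Theory} A {\bf 60} 196

\bibitem{dy} Donati-Martin C and Yor M 1991 Fubini's theorem for double Wiener integrals and the variance of the Brownian path {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 27} 181

\bibitem{feller} Feller W 1971 {\it An Introduction to Probability Theory and its Applications} vol II, 2nd edn (New York: Wiley)

\bibitem{as} Abramowitz M and Stegun I A (eds) 1972 {\it Handbook of Mathematical Functions} (New York: Dover)

\bibitem{gao} Gao F, Hannig J, Lee T-Y and Torcaso F 2003 Laplace transforms via Hadamard factorization {\it Electron. J. Probab.} {\bf 8} no 13

\bibitem{titch} Titchmarsh E C 1939 {\it The Theory of Functions} 2nd edn (Oxford: Oxford University Press) chapter VIII

\end{thebibliography}

\end{document}
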